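# Direct Routing Is Optimal for Average Completion Time in Fractional Coflow Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coflow scheduling with fractional matchings, where all data is available at time zero. Lindermayr, Pruhs, Richa and Wilson showed that sending all data directly loses at most a factor of 16 in average completion time, compared with schedules that may relay data. We show that the true factor is 1. For every indirect schedule there is a direct one in which each receiver has at least as much of its data after every round.

For integer demands, the same argument yields a schedule of integral matchings within a factor of 1.101 of the fractional optimum. This improves the approximation ratio for minimum sum edge coloring of bipartite multigraphs from $\sqrt2$ to $1.101$.

We also construct examples in which relaying does help. If several applications use disjoint sets of senders, relaying can reduce the sum of their makespans by a factor approaching $\mathrm e/(\mathrm e-1)$. Up to rounding to whole rounds, it can do no more.

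## 1 Introduction

We ask how much a coflow scheduler gains from relaying data through intermediate nodes when the network can serve a fractional matching in every round. Lindermayr, Pruhs, Richa and Wilson [LPRW25] bounded the gain in average completion time by a factor of 16. Our goal is to determine it exactly.

### 1.1 Background and Motivation

An application gives the scheduler a demand matrix $D$, whose entry $D_{ij}$ is the amount of data to be moved from node $i$ to node $j$. In each round, a node can send one unit and receive one unit. With *integral* matchings it has a single partner in each direction, and with *fractional* matchings it may divide its capacity among many partners. A *direct* routing moves all data in one hop, while an *indirect* routing may store and forward it.

With integral matchings, relaying is valuable because it lets small transfers share a connection [LPRW25]. Fractional matchings remove this reason, but another remains. A direct transfer needs its sender and its receiver to be free in the same round, and a relayed transfer does not.

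For example, suppose that $u$ has one unit for $x$, that $v$ has one unit for $y$, and that $w$ has one unit for each of $x$ and $y$. In round 1, let $u$ and $v$ occupy both receivers while $w$ parks one unit at an idle node. Both units of $w$ can then arrive in round 2. No direct routing gives the four units these completion times.

However, a direct routing can send $u\to x$ and $w\to y$ in round 1, and then $v\to y$ and $w\to x$ in round 2. Sender $v$ is worse off, but each receiver still gets one unit per round. We show that such a repair is always possible, and we determine how much a direct routing must delay the senders. Table 1 lists the resulting bounds.

| Matchings | Objective and setting | Earlier | Here |
|---|---|---|---|
| fractional | average completion time | 16 [LPRW25] | 1 |
| fractional | average completion time, greedy algorithm | 16 [LPRW25] | 2, tight |
| integral | average completion time, integer demands | $\sqrt2$ [GM09] | 1.101 |
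| fractional | sum of makespans, no shared receivers | 2 (cf. [AKPY20]) | 1 |
| fractional | sum of makespans, no shared senders | 2 (cf. [AKPY20]) | $\frac{\mathrm e}{\mathrm e-1}$ up to rounding, tight |

*Table 1: Cost of a direct routing relative to the best indirect routing. The bound of [GM09] was stated relative to the best direct routing.*

### 1.2 Summary of Our Results

Our main result is an exact lower bound on indirect routing.

**Theorem 1.** *Let $D$ be a rational demand matrix. For every indirect fractional routing of $D$ there is a direct fractional routing in which each receiver has at least as much of its data after every round. Moreover, a direct routing whose average completion time is minimum among all indirect fractional routings can be computed in time polynomial in the binary length of $D$.*

The first statement also covers every $\ell_p$ norm of the completion times, even with weights that depend on the receiver.

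The analysis in [LPRW25] uses two relaxations, one keeping only the sender capacities and the other only the receiver capacities. We join them into one problem, in which each piece of data is given a sending round and a receiving round separately and pays for the later one. An alternating-path argument shows that this relaxation loses nothing.

The algorithm of [LPRW25] is greedy: it routes an arbitrary maximal fractional matching in each round. For comparison we record its exact ratio, adapting the analysis of greedy edge colorings in [BBH+98].

**Proposition 1.** *If the optimal indirect fractional routing has average completion time $A$, then every run of the greedy algorithm has average completion time at most $2A-1$. Equality occurs for arbitrarily large $A$.*

The relaxation is also easy to round, because each sender can be rounded independently of the others. This gives our second result.

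**Theorem 2.** *Let $D$ be an integer demand matrix. A deterministic algorithm, running in time polynomial in the number of nodes and the total demand, finds a direct integral routing that sends only whole units and whose average completion time is at most $\frac{1409}{1280}<1.101$ times that of the optimal indirect fractional routing.*

Such a routing is a proper edge coloring of a bipartite multigraph, and its total completion time is the sum of the colors.

**Corollary 1.** *Minimum sum edge coloring of bipartite multigraphs has a deterministic polynomial-time $1.101$-approximation.*

Our third result shows that Theorem 1 cannot protect the senders as it protects the receivers. Suppose that several applications share the network. They are *receiver-disjoint* if no node is a destination for two of them, and *sender-disjoint* if no node is a source for two of them. Let $\lambda=\mathrm e/(\mathrm e-1)\approx1.582$.

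**Theorem 3.** *The following hold for fractional routings.*

*(a) For receiver-disjoint applications, every indirect routing can be replaced by a direct one that increases no application's makespan.*

*(b) For sender-disjoint applications, every indirect routing can be replaced by a direct one in which each makespan $C$ becomes at most $\lceil\lambda C\rceil$.*

*(c) For every $\lambda'<\lambda$ and every constant $c$, there is a sender-disjoint instance in which every direct routing has a sum of makespans exceeding $\lambda'$ times the indirect optimum plus $c$ per application.*

### 1.3 Related Work

The model and the question come from [LPRW25]. Our relaxation is a form of the concurrent open shop relaxation, whose usual conversion into a coflow schedule loses a factor of 2 [AKPY20]. Modeling buffered messages by coloring the two ends of an edge separately goes back to incidentor colorings [Pya02]. Recoloring an alternating path is the classical device of Kőnig's edge coloring theorem. Our observation is that it can reconcile the two colors of every edge without reducing the amount delivered by any time.

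Chuang, Goel, McKeown and Prabhakar [CGMP99] showed that a crossbar with speedup 2 can imitate an output-queued switch packet by packet under online arrivals. Theorem 1 needs no speedup, but it assumes that all data is present initially, and it preserves only amounts. Galvin's list coloring method [Gal95], recently applied to coflows in [CFK+26], offers another route to the special case in Theorem 3(a).

For minimum sum edge coloring, greedy is a 2-approximation [BBH+98], and the bipartite case is APX-hard [Mar09]. Gandhi and Mestre [GM09] obtained the ratio $\sqrt2$ for bipartite graphs, which Rohwedder and Schnaars [RS26] still list as the best known. Our rounding cuts a fractional solution into consecutive units, in the manner of Shmoys and Tardos [ST93]. The proof of Theorem 3(c) uses the standard mean-busy-time bound from machine scheduling.

## 2 Notation and Formal Definitions

We use the model of [LPRW25]. There are $n$ nodes, and $D$ is a nonzero, nonnegative rational $n\times n$ matrix with zero diagonal. Its row sums are $D_i^S$, its column sums are $D_j^R$, and the sum of its entries is $|D|$. Round $t\ge1$ occupies the time interval $(t-1,t]$.

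A *routing* divides each demand $D_{ij}$ among finitely many paths from $i$ to $j$, whose hops take place in strictly increasing rounds. A path ends when it first reaches $j$, and the round of that hop is its *completion time*. In every round, each node sends at most one unit and receives at most one unit, relayed data included.

A routing is *direct* if every path has one hop. It is *integral* if, in every round, each node sends to at most one node and receives from at most one node. The words *indirect* and *fractional* impose no restriction. In all bipartite graphs below, a node's roles as sender and as receiver are separate vertices.

For a routing $f$, let $f_j(t)$ be the amount of data with destination $j$ and completion time at most $t$, and let $f(t)=\sum_j f_j(t)$. The total completion time is
$$\operatorname{cost}(f)=\sum_{t\ge0}\bigl(|D|-f(t)\bigr),$$
and the average completion time is $\operatorname{cost}(f)/|D|$. We write $\mathrm{OPT}$ for the minimum cost over all routings. When $D$ is the sum of the matrices of several applications, an application's *makespan* is the largest completion time of its data.

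For $L\ge0$, define
$$\varphi(L)=\sum_{t\ge0}(L-t)^+=\int_0^L\lceil y\rceil\,dy=\max_{q\in\mathbb Z_{\ge0}}\Bigl(qL-\binom q2\Bigr).$$
The maximum is attained at $q=\lceil L\rceil$. A node sends at most $t$ units and receives at most $t$ units in $t$ rounds, so
$$\mathrm{OPT}\ge\sum_i\varphi(D_i^S)\qquad\text{and}\qquad \mathrm{OPT}\ge\sum_j\varphi(D_j^R).\tag{1}$$

## 3 Fractional Matching and Average Completion Time

This section contains the proofs of Theorem 1 and Proposition 1. We begin with the relaxation.

**Decoupled Problem.** A *decoupled schedule* consists of finitely many numbers $z_{ijab}\ge0$, where $a$ and $b$ are rounds. The number $z_{ijab}$ is the amount of data from $i$ to $j$ with sending round $a$ and receiving round $b$. We require
$$\sum_{a,b}z_{ijab}=D_{ij}\quad\forall i,j,\qquad \sum_{j,b}z_{ijab}\le1\quad\forall i,a,\qquad \sum_{i,a}z_{ijab}\le1\quad\forall j,b.$$
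This data has completion time $\max\{a,b\}$, and $z_j(t)$ and $z(t)$ are defined as for routings. The schedule is *causal* if $z_{ijab}=0$ whenever $a>b$.

We first show in Lemma 1 how to make the two rounds agree for whole units. Lemma 2 extends this to fractional schedules, and Lemma 3 computes an optimal direct routing.

**Lemma 1.** *Let $H$ be a bipartite multigraph between senders and receivers. Suppose that each edge $e$ has a positive integer label $s(e)$ at its sender and a positive integer label $r(e)$ at its receiver, and that the labels at each vertex are distinct. In polynomial time one can find a proper edge coloring $\chi$ by positive integers such that, for all $t$,*
$$\bigl|\{e:\chi(e)\le t\}\bigr|\ \ge\ \bigl|\{e:\max\{s(e),r(e)\}\le t\}\bigr|.\tag{2}$$
*If $s(e)\le r(e)$ for all $e$, then (2) also holds separately for the edges of each receiver.*

*Proof.* Call an edge *settled* if its two labels are equal. We describe a step that settles one more edge and keeps settled edges settled. When all edges are settled, their labels form $\chi$.

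Let $e=vw$ be unsettled, with label $a$ at $v$ and label $b>a$ at $w$. Consider the subgraph of settled edges labeled $a$ or $b$. Its degrees are at most 2. The degree of $v$ is at most 1, because the label $a$ at $v$ belongs to $e$. Hence the component of $v$ is a path $P$ starting at $v$, possibly without edges, whose edges are labeled $b,a,b,\dots$ in this order.

Every vertex of $P$ on the side opposite to $v$ is entered by an edge of $P$ labeled $b$. At $w$, the label $b$ belongs to $e$. Therefore $w$ is not on $P$.

The step exchanges the labels $a$ and $b$ at every vertex of $P$. Labels at a vertex remain distinct, the edges of $P$ remain settled, and $e$ becomes settled with label $b$. At most one further label changes. It lies at the last vertex of $P$ and belongs to an unsettled edge $e'\ne e$.

Fix $t$, and call an edge *early* if both its labels are at most $t$. We claim that the number of early edges does not decrease. No edge changes status unless $a\le t<b$, so assume this. Then $e$ is early neither before nor after the step.

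**Case 1: $P$ has an even number of edges.** The number of early edges on $P$ is unchanged. If $e'$ exists, its label drops from $b$ to $a$, which causes no loss.

**Case 2: $P$ has an odd number of edges.** The number of early edges on $P$ grows by one. If $e'$ exists, its label rises from $a$ to $b$, which loses at most one early edge.

This proves (2).

Now suppose that $s\le r$ on all edges, so that $v$ is a sender. The changed label of $e'$ is a sender label that drops in Case 1, and a receiver label that rises in Case 2. Thus $s\le r$ still holds after the step. Every receiver on $P$ had the label $b$, so its set of labels either stays the same or has $b$ replaced by $a$. Hence no receiver's number of labels that are at most $t$ ever decreases. This proves the last statement. ∎

**Lemma 2.** *For every decoupled schedule $z$ there is a direct fractional routing $g$ with $g(t)\ge z(t)$ for all $t$. If $z$ is causal, then $g$ can be chosen with $g_j(t)\ge z_j(t)$ for all $j$ and $t$.*

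*Proof.* First let $z$ be rational, with common denominator $Q$. Make $Q$ copies of every sender and every receiver. Represent $z_{ijab}$ by $Qz_{ijab}$ edges with sender label $a$ and receiver label $b$, each standing for $1/Q$ units of data.

At most $Q$ edges have a given label at a given sender, so we can attach them to distinct copies of that sender. We do the same at the receivers. Apply Lemma 1, and send the data of each edge $e$ directly in round $\chi(e)$. Each copy handles at most $1/Q$ units per round, so the routing is feasible. The claimed inequalities follow from those of Lemma 1.

In general, the decoupled schedules whose support lies within that of $z$ form a rational polytope. So $z$ is a convex combination of rational schedules, which are causal if $z$ is. The claimed inequalities are linear, and we take the same convex combination of the corresponding direct routings. ∎

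A time-indexed linear program for direct routing can be exponentially large when $D$ is written in binary. We therefore group matchings by size instead of by time. The following program has a number $\tau_k\ge0$ and a matrix $Y^k\ge0$ for each $k=1,\dots,n$. We write $L_k=\tau_k+\dots+\tau_n$ and $L_{n+1}=0$.

$$
\begin{aligned}
(\mathrm P)\qquad\min\quad&\sum_{k=1}^n\varphi(L_k)\\
\text{s.t.}\quad&\sum_kY^k=D,\\
&|Y^k|=k\tau_k&&\forall k,\\
&\text{all row and column sums of }Y^k\text{ are at most }\tau_k&&\forall k.
\end{aligned}
$$

**Lemma 3.** *The optimum of $(\mathrm P)$ is the minimum cost of a direct fractional routing. An optimal direct routing, given as $O(n)$ runs of identical rounds, can be computed in polynomial time.*

*Proof.* Every feasible solution has $\sum_kL_k=\sum_kk\tau_k=|D|$. Given such a solution, transmit in continuous time at the rates $Y^k/\tau_k$ during $(L_{k+1},L_k]$, skipping empty intervals. In round $t$, send what this process transmits during $(t-1,t]$. This is a direct routing with $O(n)$ runs.

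The total rate at time $y$ is $|\{k:L_k\ge y\}|$. Hence $\sum_k\min\{t,L_k\}$ units are delivered by time $t$, and the cost is $\sum_k\varphi(L_k)$.

Conversely, let $g$ be a direct routing. By the integrality of the bipartite matching polytope, each round is a convex combination of integral matchings, possibly including the empty one. Over all rounds, let $\tau_k$ be the total coefficient of the matchings with exactly $k$ edges, and let $Y^k$ be their weighted sum. This solution is feasible for $(\mathrm P)$.

Within the first $t$ rounds, the matchings with at least $k$ edges have total coefficient at most $\min\{t,L_k\}$. So $g(t)\le\sum_k\min\{t,L_k\}$, and therefore $\operatorname{cost}(g)\ge\sum_k\varphi(L_k)$.

To solve $(\mathrm P)$, replace $\varphi(L_k)$ by a variable $w_k$ with the constraints $w_k\ge qL_k-\binom q2$ for $q=0,\dots,\lceil|D|\rceil$. Each constraint has polynomial encoding length. Once the other constraints hold, these can be separated by testing $q=\lceil L_k\rceil$. A linear program with these two properties can be solved exactly in polynomial time by the ellipsoid method [GLS88]. ∎

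*Proof of Theorem 1.* Let $f$ be any routing. Let $z_{ijab}$ be the amount of data from $i$ to $j$ whose first hop is in round $a$ and whose last hop is in round $b$. Then $z$ is a causal decoupled schedule with $z_j(t)=f_j(t)$, and Lemma 2 gives the first statement. In particular, some direct routing has cost $\mathrm{OPT}$, and Lemma 3 finds one. ∎

*Proof of Proposition 1.* Arrange the data of each sender $i$ along $(0,D_i^S]$ in the order in which greedy sends it, and do the same for each receiver. Consider data sent in round $t$, with position $y$ at its sender and $y'$ at its receiver.

By maximality, each earlier round saturated this sender or this receiver. At most $\lceil y\rceil-1$ earlier rounds saturated the sender, and at most $\lceil y'\rceil-1$ saturated the receiver. Thus $t\le\lceil y\rceil+\lceil y'\rceil-1$. Integrating over all data and using (1) bounds the cost by $2\,\mathrm{OPT}-|D|$.

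For equality, let the senders and the receivers be two copies of the family of $\Delta$-subsets of $\{1,\dots,2\Delta-1\}$. Sender $I$ has one unit for receiver $J$ exactly when $|I\cap J|=1$. Send this unit in the round $t$ with $I\cap J=\{t\}$.

Round $t$ is a matching that saturates exactly the nodes containing $t$. It is maximal, because $I\cup J$ is the whole ground set for every demand pair. All $2\Delta-1$ rounds carry the same amount, so the average completion time is $\Delta$. The demand graph is $\Delta$-regular and splits into $\Delta$ perfect matchings, which together with (1) gives $A=(\Delta+1)/2$. ∎

## 4 Integral Matching and Integer Demands

We turn to Theorem 2, and assume that $D$ is an integer matrix. We describe a randomized algorithm and derandomize it at the end.

**Algorithm ROUND.**

1. Compute the direct routing of cost $\mathrm{OPT}$ from Lemma 3. It has at most $|D|$ rounds.
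2. Cut the data of each pair $(i,j)$, in order of transmission, into $D_{ij}$ consecutive units. These are the edges of a bipartite multigraph. Let $x_{et}$ be the part of unit $e$ sent in round $t$.
3. Restricted to the edges of one sender, the matrix $(x_{et})$ has row sums 1 and column sums at most 1. Write it as a convex combination of polynomially many injective maps from these edges to rounds. Draw one map accordingly, independently for each sender. This defines labels $s(e)$ with $\Pr[s(e)=t]=x_{et}$.
4. At each receiver $j$, assign the labels $r(e)=1,\dots,D_j^R$ in nondecreasing order of $s(e)$.
5. Output the coloring $\chi$ from Lemma 1.

To bound the loss, let $X_{d,t}$ be a binomial random variable with $d$ trials and success probability $t/d$, and put
$$\kappa(d)=\sum_{t=1}^{d-1}\mathbb E\,(X_{d,t}-t)^+ .$$
We use the following theorem of Hoeffding [Hoe56]. If $S$ is a sum of $d$ independent $0/1$ variables and $h$ is convex, then $\mathbb E\,h(S)\le\mathbb E\,h(X)$, where $X$ is binomial with $d$ trials and the same mean as $S$.

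**Lemma 4.** $\ \mathbb E\sum_e\max\{s(e),r(e)\}\le\mathrm{OPT}+\sum_j\kappa(D_j^R)$.

*Proof.* Fix a receiver $j$ and let $d=D_j^R$. Let $N_j(t)$ be the number of its edges with $s(e)\le t$. By Step 4, exactly $\min\{N_j(t),t\}$ of its edges have both labels at most $t$. Therefore
$$\sum_{e\ni j}\max\{s(e),r(e)\}=\sum_{t\ge0}\bigl(d-\min\{N_j(t),t\}\bigr)=\sum_{e\ni j}s(e)+\sum_{t=1}^{d-1}\bigl(N_j(t)-t\bigr)^+.\tag{3}$$

Fix $t$. By Step 2, among the parallel edges from one sender to $j$, at most one has $0<\Pr[s(e)\le t]<1$. Different senders are independent, so $N_j(t)$ is a sum of $d$ independent $0/1$ variables. Its mean is the amount that $j$ receives by round $t$ in the fractional routing, which is at most $t$.

The function $y\mapsto(y-t)^+$ is convex and nondecreasing. Applying Hoeffding's theorem and then raising the success probability to $t/d$ gives
$$\mathbb E\,(N_j(t)-t)^+\le\mathbb E\,(X_{d,t}-t)^+.$$
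The lemma follows by summing (3) over $j$, since $\mathbb E\sum_es(e)=\mathrm{OPT}$. ∎

**Lemma 5.** *For every integer $d\ge0$, we have $\kappa(d)\le\frac{129}{1280}\varphi(d)$.*

*Proof.* Fix $1\le t<d$, and write $p=t/d$ and $P_k=\Pr[X_{d,t}=k]$. The identity
$$(k-t)P_k=(1-p)\bigl(kP_k-(k+1)P_{k+1}\bigr)$$
telescopes over $k\ge t$ to de Moivre's formula
$$\mathbb E\,(X_{d,t}-t)^+=\frac{t(d-t)}{d}\,P_t .$$
We have $\kappa(0)=\kappa(1)=0$ and $\varphi(d)=d(d+1)/2$. The next values are as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\kappa(d)$ | $1/4$ | $16/27$ | $129/128$ | $928/625$ | $490/243$ |
| $\varphi(d)$ | 3 | 6 | 10 | 15 | 21 |

The ratio is $129/1280$ for $d=4$ and is below $1/10$ in the other columns.

For larger $d$ we use Stirling's formula, in the form that $k!/\bigl(\sqrt{2\pi k}\,(k/\mathrm e)^k\bigr)$ decreases to 1. It gives $P_t\le\sqrt{d/(2\pi t(d-t))}$. By the Cauchy–Schwarz inequality and $\sum_tt(d-t)=d(d^2-1)/6$,
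$$\kappa(d)\le\sum_{t=1}^{d-1}\sqrt{\frac{t(d-t)}{2\pi d}}\le(d-1)\sqrt{\frac{d+1}{12\pi}},\qquad\text{so}\qquad\frac{\kappa(d)}{\varphi(d)}\le\frac{d-1}{d\sqrt{3\pi(d+1)}} .$$
The last expression is decreasing for $d\ge4$ and is below $1/10$ at $d=7$. ∎

*Proof of Theorem 2.* Inequality (2) implies $\sum_e\chi(e)\le\sum_e\max\{s(e),r(e)\}$. By Lemmas 4 and 5 and by (1), the expectation of the right-hand side is at most
$$\mathrm{OPT}+\frac{129}{1280}\sum_j\varphi(D_j^R)\le\frac{1409}{1280}\,\mathrm{OPT}.$$

To derandomize, fix the senders' maps one at a time. Each time, choose among the polynomially many options one that minimizes the conditional expectation of (3), summed over $j$. After conditioning, each $N_j(t)$ is still a sum of independent $0/1$ variables, so its distribution can be computed exactly by dynamic programming. ∎

## 5 Fractional Matching and Several Applications

It remains to prove Theorem 3. Let $\alpha=1/(\mathrm e-1)$, so that
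$$\alpha+1=\lambda\qquad\text{and}\qquad\int_\alpha^{\alpha+1}\frac{d\theta}{\theta}=1 .$$
We give the upper bound first and then the matching example.

**Lemma 6.** *Suppose that some routing delivers all data of each sender $i$ by round $F_i$. Then some direct fractional routing delivers all data of each sender $i$ by round $\lceil\lambda F_i\rceil$.*

*Proof.* Ignore senders without data. The capacity constraints imply $D_i^S\le F_i$ for every $i$, and $\sum_{i:F_i\le y}D_{ij}\le y$ for every $j$ and $y\ge0$.

We build a decoupled schedule. Let sender $i$ emit its data for each $j$ at rate $D_{ij}/F_i$ during $(\alpha F_i,\lambda F_i]$. Data emitted during $(a-1,a]$ gets sending round $a$. This respects the sender capacities. The amount emitted for receiver $j$ by time $t$ is
$$\int_\alpha^{\alpha+1}\sum_{i:\,\theta F_i\le t}D_{ij}\,d\theta\le\int_\alpha^{\alpha+1}\frac t\theta\,d\theta=t.\tag{4}$$

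Arrange the data of $j$ along $(0,D_j^R]$ in order of sending round, and give the data at position $y$ the receiving round $\lceil y\rceil$. This respects the receiver capacities. By (4), no data has its receiving round after its sending round.

Exchanging senders and receivers therefore gives a causal decoupled schedule for $D^{\mathsf T}$, in which all data with destination $i$ is complete by round $\lceil\lambda F_i\rceil$. Apply Lemma 2 and transpose the resulting matchings. ∎

**The instance.** Fix an integer $K$, and let $m=(K!)^2$ and $H_K=\sum_{k=1}^K1/k$. There are $m$ receivers. For each $k\le K$ there are $m/k$ senders of *class $k$*, each with $k/m$ units for every receiver. Thus a class-$k$ sender has $k$ units in total, and each receiver is owed one unit by each class.

The senders of class $k$ are divided into $m/k^2$ applications of $k$ senders each. Finally, for each class $k$ and receiver $j$ there is a node $(k,j)$ without demands.

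**Lemma 7.** *This instance has an indirect routing whose sum of makespans is $mH_K$. In every direct routing, the sum is at least $m(\lambda H_K-4)$.*

*Proof.* In each of the rounds $1,\dots,k-1$, every class-$k$ sender sends $1/m$ units to each node $(k,j)$. That node thus receives $1/k$ units per round. In round $k$, every class-$k$ sender sends its last $1/m$ units for each $j$ directly, and $(k,j)$ forwards everything it holds. Each receiver gets exactly one unit in round $k$. So the routing is feasible, and its sum of makespans is $\sum_k(m/k^2)k=mH_K$.

Now take a direct routing, and spread the transmissions of each round $t$ evenly over $(t-1,t]$. Let $m\,u_k(y)$ be the total rate of class $k$ at time $y$. The demands, the sender capacities and the receiver capacities give, respectively,
$$\int_0^\infty u_k=1,\qquad u_k\le\frac1k,\qquad\sum_ku_k\le1 .$$
Let $M_k=\int y\,u_k(y)\,dy$ be the mean transmission time of class $k$. A sender that transmits $k$ units at rate at most 1 finishes at least $k/2$ after its own mean transmission time. An application's makespan is at least the average finishing time of its senders. Hence the sum of makespans is at least
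$$\sum_{k=1}^K\frac m{k^2}\Bigl(M_k+\frac k2\Bigr).\tag{5}$$

To bound the $M_k$, we put a price on receiver capacity. Let $\gamma=\alpha(\alpha+1)$, and define $p(y)=\min\{3,\gamma/y\}$ for $0<y\le3K$ and $p(y)=0$ for $y>3K$. Then
$$\int_0^\infty p=\gamma+\gamma\ln(9K/\gamma)\le\gamma H_K+4 .$$

Let $g_k(y)=y/k+k\,p(y)$ and $W_k=[\alpha k,(\alpha+1)k]$. Wherever $p(y)=\gamma/y$, which includes all of $W_k$, we have
$$g_k(y)-(2\alpha+1)=\frac{(\theta-\alpha)(\theta-\alpha-1)}{\theta},\qquad\theta=y/k .$$
Everywhere else, $g_k(y)\ge3>2\alpha+1$. So $g_k\le2\alpha+1$ on $W_k$, and $g_k\ge2\alpha+1$ outside it. It follows that
$$\bigl(g_k-(2\alpha+1)\bigr)\Bigl(u_k-\tfrac1k\mathbf 1_{W_k}\Bigr)\ge0$$
pointwise. Both $u_k$ and $\frac1k\mathbf 1_{W_k}$ have integral 1, so integrating gives
$$\frac{M_k}k+k\int p\,u_k\ \ge\ \frac1k\int_{W_k}g_k=\alpha+\frac12+\gamma .$$
Dividing by $k$, summing over $k$ and using $\sum_ku_k\le1$, we obtain
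$$\sum_{k=1}^K\frac{M_k}{k^2}\ge\Bigl(\alpha+\frac12+\gamma\Bigr)H_K-\int_0^\infty p\ \ge\Bigl(\alpha+\frac12\Bigr)H_K-4.\tag{6}$$
Substituting (6) into (5) proves the lemma. ∎

*Proof of Theorem 3.* For receiver-disjoint applications, a makespan is the last round in which one of the application's receivers gets some of its own data. The conversion in Theorem 1 does not increase it, which proves (a).

For (b), apply Lemma 6 with $F_i$ equal to the makespan of the application that owns sender $i$.

For (c), let $K\to\infty$ in Lemma 7. There are fewer than $2m$ applications, while $H_K\to\infty$. ∎

The same instance shows that Theorem 1 does not extend to weights that depend on the sender. Give each unit of class $k$ the weight $1/k^2$. The indirect routing has weighted completion time $mH_K$. By (6), every direct routing is worse by a factor of at least $\alpha+\frac12-o(1)$, which exceeds $1.08$ for large $K$.

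## 6 Conclusion

With fractional matchings and all data available at time zero, relaying does not improve the average completion time. The factor 16 of [LPRW25] can therefore be replaced by 1, although the greedy algorithm analyzed there has ratio exactly 2. Relaying can help individual senders, and for sender-disjoint applications its largest gain in the sum of makespans is $\mathrm e/(\mathrm e-1)$, up to rounding.

Two constants remain open. For applications that share both senders and receivers, the largest gain lies between $\mathrm e/(\mathrm e-1)$ and 2. For minimum sum edge coloring of bipartite multigraphs, the best polynomial-time ratio is at most $1.101$, and it is bounded away from 1 unless $\mathrm P=\mathrm{NP}$ [Mar09].
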